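# Additive Model Boosting with Many Blocks: A Sharp Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulte and Rügamer (2025) proved that greedy block-wise boosting converges linearly. Their rate tends to one as the number $|\mathcal B|$ of blocks grows, so it guarantees little after $k\ll|\mathcal B|$ iterations. We consider strongly convex losses and, more generally, quasi-strongly convex ones. If the minimizer uses $s$ blocks, we show that their bound can be multiplied by a factor of order $(s/\min\{k,|\mathcal B|\})^{\alpha}$. The exponent $\alpha$ is given by an explicit condition on the step size $\nu$ and the normalized curvature $\mu$. We prove that it is optimal whenever $\alpha<1$, which includes every $\mu$ at the usual step size $\nu=0.1$. This also determines the worst-case exponent for minimizers of bounded $\ell_1$ norm, for all $\mu$ and $\nu$. It equals $\min\{\alpha,1\}$, and it is below one exactly when $e^{-\mu\nu}+e^{\nu-2}>1$.

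## 1 INTRODUCTION

Additive models describe a response by a sum of simple effects. When there are many candidate effects, they are often fitted by boosting, which updates one effect per iteration and is stopped early (Friedman, 2001; Bühlmann and Hothorn, 2007). The number of iterations may then be far smaller than the number of candidates.

**Block-wise Boosting** Schulte and Rügamer (2025) identify this procedure with greedy block coordinate descent. Their Theorem 2 gives the linear rate $1-\nu\mu/(L_{\mathcal B}|\mathcal B|)$ for losses with block smoothness constant $L_{\mathcal B}$ that satisfy the Polyak–Łojasiewicz (PL) inequality with constant $\mu$. This is the theorem we improve.

**Related Literature** Linear rates were also obtained by Freund et al. (2017) and Karimi et al. (2016). Sharper versions replace $\mu/|\mathcal B|$ by a curvature constant in an $\ell_1$-type norm (Nutini et al., 2015, 2022; Locatello et al., 2018; Lu and Mazumder, 2020). For strongly convex losses, that constant is still at most $L_{\mathcal B}/|\mathcal B|$. Linear rates governed by the sparsity are known for a different algorithm, which refits all selected effects in every iteration (Shalev-Shwartz et al., 2010).

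Dimension-free rates for boosting itself are polynomial. DeVore and Temlyakov (1996) compare the loss with the accumulated length of the updates. For smooth convex losses, their argument gives the exponent $(2-\nu)/(6-\nu)$ (Temlyakov, 2014; see Mukherjee et al., 2013, for AdaBoost). For least squares with $\nu=1$ and no curvature assumption, the optimal exponent of the loss is about $0.36$ (Sil'nichenko, 2004; Klusowski and Siegel, 2023). The closest work is Luo et al. (2025), who obtain exponents for component-wise least squares that increase with the smallest sparse eigenvalue.

**Problem Statement** How fast does boosting converge when the step size, the curvature and the sparsity are given, but the number of blocks is arbitrary?

**Our Contributions**

1. We improve the bound of Schulte and Rügamer by a dimension-free factor with an explicit exponent $\alpha$, for general losses and blocks of any size (Theorem 1).
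2. We construct smooth strongly convex losses showing that $\alpha$ is optimal whenever $\alpha<1$ (Theorem 2).
3. We find the exact worst-case exponent over $\ell_1$ balls and a closed form for its phase transition (Corollary 1 and Proposition 1).

The proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 Notation

The parameter $\beta\in\mathbb R^p$ consists of blocks $\beta_b$, $b\in\mathcal B$. We write $\|\cdot\|$ for the Euclidean norm and $\|\beta\|_1=\sum_b\|\beta_b\|$. The loss $\ell$ is continuously differentiable and has a minimizer $\beta^*\neq0$ with value $\ell^*$. The iterates start at $\beta^{[0]}=0$, and $\Delta_k=\ell(\beta^{[k]})-\ell^*$.

### 2.2 Boosting as Greedy Block Descent

Each base learner has a positive definite matrix $H_b$, equal to $X_b^\top X_b$ plus a possible penalty matrix. The iteration analyzed by Schulte and Rügamer selects and scales block gradients in the metric $H_b$. After replacing $\beta_b$ by $H_b^{1/2}\beta_b$, it reads
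$$
b_k\in\arg\max_b\|\nabla_b\ell(\beta^{[k]})\|,\qquad
\beta^{[k+1]}_{b_k}=\beta^{[k]}_{b_k}-\nu\nabla_{b_k}\ell(\beta^{[k]}),
\tag{1}
$$
with all other blocks unchanged.

Dividing $\ell$ by its block smoothness constant and multiplying $\nu$ by the same constant does not change (1). We therefore assume
$$
\ell(\beta+d)\le\ell(\beta)+\langle\nabla\ell(\beta),d\rangle+\tfrac12\|d\|^2
\quad\text{whenever $d$ is supported on one block.}
\tag{S}
$$
Their step size condition becomes $0<\nu\le1$.

### 2.3 Curvature and the Linear Rate

Suppose that $\|\nabla\ell\|^2\ge2\mu_{\rm PL}(\ell-\ell^*)$ with $0<\mu_{\rm PL}\le1$. The argument of Schulte and Rügamer gives
$$
\Delta_{k+1}\le\gamma\Delta_k,\qquad \gamma=1-\frac{\nu(2-\nu)\mu_{\rm PL}}{|\mathcal B|}.
\tag{2}
$$
Their Theorem 2 has $\nu$ in place of $\nu(2-\nu)$. We use the better constant from the proof of their Corollary 2.

To exploit sparsity, we assume *quasi-strong convexity* (Necoara et al., 2019) at $\beta^*$. For some $0<\mu<1$ and all $\beta$,
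$$
\ell(\beta)-\ell^*\le\langle\nabla\ell(\beta),\beta-\beta^*\rangle-\tfrac\mu2\|\beta-\beta^*\|^2 .
\tag{Q}
$$
Every $\mu$-strongly convex loss satisfies (Q), but (Q) does not require convexity. It implies the PL inequality with constant $\mu$. Conversely, every convex loss with a unique minimizer that meets the hypotheses of their Theorem 2 satisfies (Q) for some $\mu>0$ (Appendix A.1).

## 3 DIMENSION-FREE CONVERGENCE OF BLOCK-WISE BOOSTING

### 3.1 Warm Up: Counting Blocks

If $\beta^*$ has $s$ non-zero blocks, then $\beta^{[k]}-\beta^*$ has at most $s+k$. Hence (Q) gives $2\mu\Delta_k\le(s+k)\max_b\|\nabla_b\ell(\beta^{[k]})\|^2$, and (S) yields
$$
\Delta_k\le(1+k/s)^{-\mu\nu(2-\nu)}\Delta_0 .
$$
This argument lets every iteration introduce a wrong block. It ignores that such blocks enter with small coefficients and that later iterations must correct them. The next result accounts for both facts.

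### 3.2 The Improved Rate

Put $c=1-\nu/2$ and $h=\mu\nu$. For $0<q<2$ and $z\ge1$, let $a=z^q-(z-1)^q$ and
$$
G(q,z)=\frac{2-q}{q-1}(a-1)-\Big(c-\frac h2\Big)(a+1)-hz .
\tag{3}
$$
At $q=1$, the first term is its limit $z\log z-(z-1)\log(z-1)$. Define
$$
q^*=\sup\{q\in(0,2):G(q,z)>0\text{ for some }z\ge1\},\qquad
\alpha=\alpha(\mu,\nu)=\frac2{q^*}-1 .
\tag{4}
$$
Appendix A.2 shows that $(2-\nu)/(6-\nu)<\alpha<\infty$.

**Theorem 1.** *Let $\ell$ satisfy (S) and (Q), and let $\beta^*$ have at most $s$ non-zero blocks. There is $\eta>0$, depending only on $\mu$ and $\nu$, such that every run of (1) satisfies*
$$
\Delta_k\le\Big(1+\frac{\eta j}{s}\Big)^{-\alpha}\gamma^{\,k-j}\,\Delta_0
\qquad\text{for all }0\le j\le k .
\tag{5}
$$

The choice $j=0$ is the bound of Schulte and Rügamer. The choice $j=k$ involves neither the number nor the sizes of the blocks. For $|\mathcal B|\ge2$ we have $\gamma^{-|\mathcal B|}\le4$, so
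$$
\Delta_k\le4\Big(1+\frac{\eta\min\{k,|\mathcal B|\}}{s}\Big)^{-\alpha}\gamma^k\Delta_0 .
$$

**Remark 1.** The case $j=k$ uses (Q) only on the segments joining $\beta^*$ to the iterates. For a convex loss, strong convexity on the initial sublevel set therefore suffices. For least squares, it suffices that the Gram matrix of any $s+k$ blocks has smallest eigenvalue at least $\mu$. This allows more parameters than observations.

**Remark 2.** The function $G$ describes the following pattern. A wrong block enters through one update and is corrected whenever its error reaches $z$ times the current update length $r$. If the number of entered blocks grows like $r^{-q}$, there are $a$ entries per correction. The condition $G\ge0$ says that (Q) permits this pattern.

### 3.3 Optimality of the Exponent

**Theorem 2.** *Suppose that $\alpha(\mu,\nu)<1$, and let $\alpha'>\alpha$. There are $s\in\mathbb N$ and $\eta'>0$ with the following property. For every $k\ge1$ and $p\ge s+k+1$, there is a loss $\ell\in C^\infty(\mathbb R^p)$ with bounded Hessian such that*

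- *$\nabla^2\ell\succeq\mu I$, and all diagonal entries of $\nabla^2\ell$ are at most one;*
- *the minimizer has $s$ non-zero entries, which do not depend on $k$ or $p$;*
- *component-wise boosting meets no ties in its first $k$ iterations, and*
$$
\Delta_k\ge\eta'k^{-\alpha'}\|\beta^*\|_1^2\ge2\eta'k^{-\alpha'}\Delta_0 .
$$

Thus the exponent in (5) cannot be increased in this range, even for smooth strongly convex losses and a fixed sparsity.

### 3.4 Minimizers of Bounded $\ell_1$ Norm

For this class we obtain the exact exponent for all parameters.

**Corollary 1.** *Let $\ell$ be $\mu$-strongly convex and satisfy (S). If $\alpha\ne1$, then*
$$
\Delta_k\le C(\mu,\nu)\,\|\beta^*\|_1^2\;k^{-\min\{\alpha,1\}}\qquad(k\ge1).
$$
*If $\alpha=1$, such a bound holds for each exponent below one, with a constant that also depends on the exponent. In both cases, no exponent larger than $\min\{\alpha,1\}$ is valid for all these losses.*

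**Proposition 1.** *We have $\alpha<1$ if and only if*
$$
e^{-\mu\nu}+e^{\nu-2}>1 .
\tag{6}
$$
*If $e^{-\mu\nu}+e^{\nu-2}<1$, then $\alpha>1$.*

Condition (6) holds whenever $\mu\nu\le e^{\nu-2}$. Theorem 2 therefore covers every $\mu$ if $\nu\le e^{-2}\approx0.135$, and every $\nu$ if $\mu\le1/e$. For $\nu=1$, boosting attains the rate $\|\beta^*\|_1^2/k$ when $\mu>-\log(1-1/e)\approx0.459$. Below this value it misses that rate by a power of $k$.

## 4 NUMERICAL VALUES

The table compares exponents of $s/k$ for $\nu=1$. The values of Luo et al. are taken from Table 1 of the arXiv version of their paper. The last row evaluates (4), rounded down. No proof uses these numbers.

| $\mu$ | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| DeVore–Temlyakov argument, convex losses | 0.20 | 0.20 | 0.20 | 0.20 |
| Counting blocks | 0.30 | 0.50 | 0.70 | 0.90 |
| Luo et al., least squares only | 0.40 | 0.63 | 0.76 | 1.04 |
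| Theorem 1, general losses | **0.61** | **1.12** | **1.88** | **2.84** |

## 5 DISCUSSION

The constants that govern the linear rate of boosting also govern a dimension-free polynomial rate, whose exponent is given by (4). This improvement uses (Q), and we make no claim under the PL inequality alone.

**Practical Implications** Without a curvature assumption, shrinkage improves the worst-case exponent for least squares (Klusowski and Siegel, 2023). For general losses with large curvature, it can have the opposite effect. At $\mu=0.9$, the exponent exceeds one for $\nu=1$, while the exact exponent for $\nu=0.1$ is below one. These statements concern optimization error only.

**Future Research** For exactly sparse minimizers and $\alpha\ge1$, we have not shown that $\alpha$ is optimal. The losses in Theorem 2 are not quadratic, and least squares admits better exponents when $\mu$ is small. We also do not bound their global smoothness constant uniformly in $k$. That constant enters neither (2) nor (5), but restricting it may improve the exponent.

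## References

Bühlmann, P. and Hothorn, T. (2007). Boosting algorithms: Regularization, prediction and model fitting. *Statistical Science* 22.

DeVore, R. and Temlyakov, V. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* 5.

Freund, R., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Annals of Statistics* 45.

Friedman, J. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics* 29.

Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.

Klusowski, J. and Siegel, J. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Livshitz, E. and Temlyakov, V. (2003). Two lower estimates in greedy approximation. *Constructive Approximation* 19.

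Locatello, F. et al. (2018). On matching pursuit and coordinate descent. *ICML*.

Lu, H. and Mazumder, R. (2020). Randomized gradient boosting machine. *SIAM Journal on Optimization* 30.

Luo, Y., Spindler, M. and Kueck, J. (2025). High-dimensional $L_2$-boosting: Rate of convergence. *JMLR* 26(89). arXiv:1602.08927.

Mukherjee, I., Rudin, C. and Schapire, R. (2013). The rate of convergence of AdaBoost. *JMLR* 14.

Necoara, I., Nesterov, Y. and Glineur, F. (2019). Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming* 175.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103.

Nutini, J., Schmidt, M., Laradji, I., Friedlander, M. and Koepke, H. (2015). Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*.

Nutini, J., Laradji, I. and Schmidt, M. (2022). Let's make block coordinate descent converge faster. *JMLR* 23.

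Schulte, R. and Rügamer, D. (2025). Additive model boosting: New insights and path(ologie)s. *AISTATS*. arXiv:2503.05538.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20.

Sil'nichenko, A. (2004). Rate of convergence of greedy algorithms. *Mathematical Notes* 76.

Temlyakov, V. (2014). Greedy expansions in convex optimization. *Proceedings of the Steklov Institute of Mathematics* 284.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

Throughout we use $0<h<\nu\le1$. This gives $c\ge\frac12$, $c-h/2>0$ and $c+h/2<1$.

### A.1 Function Properties

Fix $\beta$, and put $u=\beta-\beta^*$ and $\phi(t)=\ell(\beta^*+tu)-\ell^*$.

**Consequences of (Q).** Maximizing the right side of (Q) over $u$ gives the PL inequality. Applied at $\beta^*+tu$, condition (Q) says that $(\phi(t)/t)'\ge\frac\mu2\|u\|^2$. Since $\phi\ge0$, integration gives
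$$
\ell(\beta)-\ell^*\ge\tfrac\mu2\|\beta-\beta^*\|^2 .
\tag{7}
$$

**A sufficient condition.** Let $\ell$ be convex, $L$-smooth and $\mu_{\rm PL}$-PL, with a unique minimizer. For such a function, $\phi(1)\ge\frac{\mu_{\rm PL}}2\|u\|^2$ (Karimi et al., 2016, Theorem 2 and its proof). For $0<t<1$, convexity gives
$$
\phi'(1)-\phi(1)\ge t\phi'(1)-\phi(t)\ge\tfrac12(t\mu_{\rm PL}-Lt^2)\|u\|^2 .
$$
The choice $t=\mu_{\rm PL}/(2L)$ proves (Q) with $\mu=\mu_{\rm PL}^2/(4L)$.

**The initial loss.** Let $R=\|\beta^*\|_1$. The origin is a convex combination of points that differ from $\beta^*$ in one block, by a vector of length $R$. For convex $\ell$, (S) therefore gives
$$
\Delta_0\le\tfrac12\|\beta^*\|_1^2 .
\tag{8}
$$

### A.2 The Critical Index

The function $G$ is continuous, and $G(q,z)=-hz+o(z)$ as $z\to\infty$, locally uniformly in $q\in(0,2)$. Hence $\max_zG(q,z)$ is attained and is continuous in $q$.

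For fixed $z>1$, we have $G(q,z)\to2-c+h/2-hz$ as $q\to0$. This limit is positive for $z$ near one, so $q^*>0$.

For $q\ge q_0:=(2+c)/(1+c)$, we have $(2-q)/(q-1)\le c$ and $1\le a\le2z-1$. Thus
$$
G(q,z)=\frac{2-q}{q-1}(a-1)-c(a+1)-\frac h2(2z-1-a)\le-2c .
$$
It follows that $\max_zG(q^*,z)=0$ and $q^*<q_0$. The last inequality is equivalent to $\alpha>(2-\nu)/(6-\nu)$.

## B PROOFS AND DERIVATIONS

### B.1 A Potential for One Block

The upper bound refines the argument of DeVore and Temlyakov (1996). We replace their accumulated update length by a nonlinear function of the block errors.

**Lemma 1.** *Let $q\in(0,2)$ satisfy $\max_zG(q,z)=0$. There are $\varepsilon_0>0$ and a continuous function $V$ on $[0,\infty)$ that vanishes at zero, is bounded above, is continuously differentiable on $(0,\infty)$, and has the following properties.*

*(a) The function $\Pi(x)=(qV(x)-xV'(x))/(2-q)$, with $\Pi(0)=0$, is Lipschitz and satisfies $\Pi(x)\ge x-\frac h2x^2$.*

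*(b) If $t\ge1$ and $|x-y|\le t\le x+y$, then $V(y)-V(x)\le ct$.*

*(c) $V(x)\ge\max\{\varepsilon_0x-\frac h2x^2,\,-x\}$.*

*Proof.* Define
$$
v(x)=\frac{2-q}{q-1}(x-x^q)+\Big(c-\frac h2\Big)x^q+\frac h2x^2,
$$
where the first term is $-x\log x$ if $q=1$. Direct calculation gives $v(0)=0$, $v(1)=c$, and
$$
qv(x)-xv'(x)=(2-q)\Big(x-\frac h2x^2\Big),\qquad v(z-1)-v(z)=c+G(q,z).
\tag{9}
$$
Moreover, $v''(x)=h-\kappa x^{q-2}$ for a constant $\kappa$.

Let $z$ maximize $G(q,\cdot)$. Since $G(q,1)=-2c$, we have $z>1$. By (9),
$$
v'(z-1)=v'(z)=:-\zeta,\qquad\int_{z-1}^zv'=-c .
$$
Rolle's theorem gives $\kappa>0$. Hence $v''<h$, the function $v'$ is strictly convex, and $v'<-\zeta$ exactly on $(z-1,z)$. On this interval, $v'(x)\ge-\zeta-h(z-x)$. Integrating both bounds gives
$$
0<c-h/2\le\zeta<c .
\tag{10}
$$
Write $-\bar\zeta=\min v'$. The bound $v''<h$ gives $\bar\zeta-\zeta<h$, and convexity of $v'$ gives $c\ge(\zeta+\bar\zeta)/2$. Therefore $\bar\zeta<c+h/2<1$.

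Let $V=v$ on $[0,z]$, and continue $V$ linearly with slope $-\zeta$. Then $V'\ge-\bar\zeta$. Also, $V$ is concave on $[0,z-1]$ and decreasing on $[z-1,\infty)$, so it is bounded above.

(a) On $[0,z]$, equality holds by (9). For $x>z$, put $E=v-V$. Its derivative is convex and non-negative, and $E(z)=E'(z)=0$. Thus $0\le E(x)\le\frac12(x-z)E'(x)$, so $qE-xE'\le0$. This proves the inequality. The function $\Pi$ is continuous, quadratic on $[0,z]$ and affine afterwards, so it is Lipschitz.

(b) Suppose first that $y\le x$. The positive part of $-V'-\zeta$ has integral $c-\zeta$. Hence
$$
V(y)-V(x)\le c-\zeta+\zeta t\le ct .
$$

For $x<y$ and $x+y\ge1$, we prove $V(y)-V(x)\le c(y-x)$. The function $v(1-x)-v(x)$ is convex on $[0,\frac12]$ because $v''$ increases. Its values at the endpoints are $c$ and $0$. This proves the claim when $x+y=1$. The claim is trivial when $x\ge z-1$.

In the remaining case, decrease $y$ for as long as $y>z-1$ and $x+y>1$. This only makes the claim stronger, so we may assume $y\le z-1$. By concavity, sliding $[x,y]$ to the left does not decrease $V(y)-V(x)$. Slide until $x+y=1$ or $x=0$. In the latter case $y\ge1$, and concavity gives $V(y)\le yV(1)=cy$.

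(c) The bound $V(x)\ge-x$ follows from $V'>-1$. Let $U(x)=V(x)/x+hx/2$. Near zero, $U'(x)=h-(\kappa/q)x^{q-2}<0$, and $U(x)\to\infty$ as $x\to\infty$. So $U$ has a global minimum at some $x>0$, where $hx=U(x)-V'(x)$. Dividing the inequality in (a) by $x$ gives
$$
qU(x)+(1-q)hx-V'(x)\ge2-q .
$$
Substituting for $hx$ yields $U(x)\ge(2-q)(1+V'(x))$. We may take $\varepsilon_0=(2-q)(1-\bar\zeta)$. ∎

### B.2 Proof of Theorem 1

By (2), it suffices to treat $j=k$. Let $q=q^*$. We use only that $\max_zG(q,z)=0$. Constants $C$ depend only on $q,\mu,\nu$. We may assume that the losses considered exceed $\ell^*$.

Put $D_k=\nu\Delta_k$ and $x_b=\|\beta^{[k]}_b-\beta^*_b\|$. Let $\lambda_k=\nu\max_b\|\nabla_b\ell(\beta^{[k]})\|>0$ be the length of update $k$. Conditions (S), (Q) and (7) give
$$
D_{k+1}\le D_k-c\lambda_k^2,\qquad
\frac h2\sum_bx_b^2\le D_k\le\sum_b\Big(\lambda_kx_b-\frac h2x_b^2\Big).
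\tag{11}
$$

To cover Corollary 1 as well, fix any center $\beta^\circ$. Put $R=\|\beta^*-\beta^\circ\|_1$ and $y_b=\|\beta_b^{[k]}-\beta_b^\circ\|$, so that $\sum_b|x_b-y_b|\le R$. For $\tau>0$, define
$$
W_k(\tau)=\tau^{q-2}D_k+\tau^q\sum_bV(y_b/\tau).
$$

**Making an update.** Let $\tau\le\lambda_k$ and $t=\lambda_k/\tau$. The first term decreases by at least $c\tau^qt^2$. By the triangle inequality and Lemma 1(b), the second increases by at most $c\tau^qt$. Hence $W_{k+1}(\tau)\le W_k(\tau)$.

**Changing the scale.** Let $\tau\ge\lambda_k$. Lemma 1(a) and (11) give
$$
W_k'(\tau)=(2-q)\tau^{q-3}\Big[\tau^2\sum_b\Pi(y_b/\tau)-D_k\Big]\ge-CR\tau^{q-2}.
$$

Fix $T>0$ and put $\tau_k=\min\{T,\lambda_0,\dots,\lambda_k\}$. Alternating the two estimates gives
$$
W_k(\tau_k)\le W_0(T)+CR\int_{\tau_k}^Tt^{q-2}\,dt .
$$

**Recovering the loss.** The lower bound in Lemma 1(c) is a Lipschitz function. At $\tau=\lambda_k$, (11) therefore gives
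$$
\tau^{2-q}W_k(\tau)\ge D_k+\sum_b\Big(\varepsilon_0\tau x_b-\frac h2x_b^2\Big)-CR\tau\ge\varepsilon_0D_k-CR\tau .
$$
If $\tau_k<T$, then $\tau_k=\tau_i=\lambda_i$ for some $i\le k$, and $D_k\le D_i$. In that case,
$$
\varepsilon_0D_k\le\tau_k^{2-q}\Big(W_0(T)+CR\int_{\tau_k}^Tt^{q-2}\,dt\Big)+CR\tau_k .
\tag{12}
$$

Now take $\beta^\circ=\beta^*$ and $T^2=D_0/s$. Then $R=0$ and $W_0(T)\le(1+\sup V)T^{q-2}D_0$. With $d_k=D_k/D_0$, we obtain
$$
d_k\le C(\tau_k/T)^{2-q}\le C(\lambda_k/T)^{2-q}.
\tag{13}
$$
This also holds when $\tau_k=T$, because $d_k\le1$.

Since $2/(2-q)=1+1/\alpha$, (11) and (13) give $d_{k+1}\le d_k-(\alpha\eta/s)d_k^{1+1/\alpha}$ for some $\eta>0$. The inequality $(1-x)^{-1/\alpha}\ge1+x/\alpha$ then yields
$$
d_{k+1}^{-1/\alpha}\ge d_k^{-1/\alpha}+\eta/s .
$$
Summing proves (5). ∎

### B.3 Proof of Theorem 2

As in Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023), we prescribe a self-similar run and then build a problem that produces it. Our run follows the pattern of Remark 2. The loss will be a quadratic function plus a smoothed maximum of affine functions.

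#### Step 1: Parameters

Put $\theta=c+h/2<1$. First let $q=q^*>1$, let $z$ be any maximizer of $G(q,\cdot)$, and write $K=(2-q)/(q-1)$. Evaluate the first identity in (9) at $z-1$ and at $z$, and subtract. This gives
$$
h\Big(z-\frac12\Big)=1+\frac{qc-\zeta}{2-q}.
$$
By (10), $1+h/2<hz\le1+h+\theta/K$. Since $G(q,z)=0$ and $a>1$,
$$
K(a-1)=hz+(c-h/2)(a+1)>1+2c-h/2\ge\tfrac32 .
$$
If $z\le2$, the left side would be at most $(2-q)2^q\log2\le2\log2<\frac32$. So $z>2$. Also $1/K<a-1$ and $1+h\le2\theta$, which give $hz<\theta(a+1)$.

By (4), there are pairs $(q_n,z_n)$ with $G(q_n,z_n)>0$ and $q_n\to q^*$. A subsequence of the $z_n$ converges to a maximizer of $G(q^*,\cdot)$. We can therefore fix a pair $(q,z)$ with
$$
1<q<2,\quad 2/q-1\le\alpha',\quad z>2,\quad G(q,z)>0,\quad hz<\theta(a+1).
\tag{14}
$$
These inequalities persist if $(h,\nu)$ is replaced by a nearby pair with $h<h'<\nu'<\nu$. Fix such a pair. *In Steps 2–5, the symbols $h,\nu,c,\theta,G$ refer to the primed parameters.*

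#### Step 2: A self-similar run

Put $\rho=1-1/z>1/z$. Consider particles labelled by $\Lambda>0$, with measure $dN=\Lambda^{-q-1}d\Lambda$ and pairing $\langle f,g\rangle=\int fg\,dN$. A *level* decreases from infinity to zero, and each particle makes the following jumps.

- At level $\Lambda$ it makes an *entry*, from $0$ to $\Lambda$.
- At level $\Lambda\rho^n/z$, for $n\ge0$, it makes a *correction*, from $\Lambda\rho^n$ to $\Lambda\rho^{n+1}$.

The length of each jump equals its level. Successive levels of one particle have ratio at most $\rho$. Let $x_r(\Lambda)$ be the value after all jumps of level greater than $r$. Its non-zero values lie in $[r,zr]$.

Entries at level $\lambda$ have density $\lambda^{-q-1}$. Corrections have density
$$
\sum_{n\ge0}z^{-q}\rho^{nq}\lambda^{-q-1}=a^{-1}\lambda^{-q-1}.
$$
By scaling, $\int x_r\,dN$ and $\int x_r^2\,dN$ are multiples of $r^{1-q}$ and $r^{2-q}$. The two densities determine their derivatives, and we find
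$$
\int x_r\,dN=\frac{a-1}{a(q-1)}r^{1-q},\qquad
\int x_r^2\,dN=\frac{2z-1-a}{a(2-q)}r^{2-q}.
\tag{15}
$$

Write a jump of level $\lambda$ as $x\to x-\sigma\lambda$, with $\sigma=-1$ for entries and $\sigma=1$ for corrections. Assign to it the slope $\bar w=\sigma\theta\lambda-hx$. Define
$$
\psi(r)=\psi_1r^{2-q},\qquad\psi_1=\frac{\theta(a+1)-hz}{a(2-q)}>0 .
$$
By the density formulas, the change of $\psi$ as the level decreases is the integral of $-\sigma\lambda\bar w$ over the jumps made.

Next, define
$$
w_\tau(\Lambda)=\begin{cases}\tau-hx_\tau(\Lambda),&\Lambda>\tau,\\-\tau,&\Lambda\le\tau.\end{cases}
$$
Equations (3) and (15) give
$$
\langle w_\tau,x_\tau\rangle-\psi(\tau)=B\tau^{2-q},\qquad B=\frac{G(q,z)}{a(2-q)}>0 .
$$
The function $\varphi(\tau)=\langle w_\tau,x_1\rangle-B\tau^{2-q}$ is continuous, and $\varphi(1)=\psi_1$. We show that this is its unique maximum. We have
$$
\psi_1-\varphi(\tau)=\psi(1)-\psi(\tau)-\langle w_\tau,x_1-x_\tau\rangle
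=\operatorname{sign}(\tau-1)\int\sigma\lambda\,(w_\tau-\bar w),
\tag{16}
$$
where the integral is over all jumps with level between $1$ and $\tau$.

*Case $1<\tau\le z$.* For an entry in (16), $w_\tau=-\tau$. For a correction, $\Lambda\ge z\lambda>\tau$, so $w_\tau\ge\tau-hz\tau$. The total contribution at level $\lambda$ is at least
$$
\lambda^{-q}\Big[\Big(1+\frac1a\Big)(\tau-\theta\lambda)-\frac{hz}a(\tau-\lambda)\Big].
$$
This is positive because $\theta<1$ and $hz<a+1$.

*Case $\rho\le\tau<1$.* Each particle makes at most one jump in (16). Thus $w_\tau=\tau-h\lambda$ for an entry and $w_\tau=\tau-h(z-1)\lambda$ for a correction. The total contribution at level $\lambda$ is
$$
\lambda^{-q}\Big[\Big(1-\frac1a\Big)\tau+\Big(1+\frac1a\Big)\Big(c-\frac h2\Big)\lambda\Big]>0 .
$$

*Case $\tau<\rho$.* For $t\le1$, we have $\varphi(t)=t\int x_1\,dN-h\langle x_t,x_1\rangle-Bt^{2-q}$. Since $x_{\rho t}\ge\rho x_t$ and $\rho^{2-q}\ge\rho$, it follows that $\varphi(\rho t)\le\rho\varphi(t)$. The preceding case now gives $\varphi(\tau)\le\rho\psi_1$.

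*Case $\tau\ge z$.* Here $w_\tau=-\tau$ for $\Lambda\le z$, and $w_\tau\le\tau$ everywhere. Moreover,
$$
\int_{\Lambda>z}x_1\,dN=\sum_{n\ge1}\rho^{nq}\int_{z-1}^zx^{-q}dx
\le(z-1)\int_{z-1}^zx^{-q}dx<\int_1^zx^{-q}dx=\int_{\Lambda\le z}x_1\,dN .
$$
The strict inequality holds because $x^{-q}$ decreases and $z>2$. Hence $\varphi(\tau)\le-c_0\tau$ for some $c_0>0$.

#### Step 3: Adjusting the slopes near jumps

Choose $\varepsilon>0$ with $2\varepsilon<\log(1/\rho)$ and $e^\varepsilon(1-h)\le1$. Given $\tau$, a particle has at most one jump whose level satisfies $|\log(\tau/\lambda)|<\varepsilon$. If it has one, put $\chi=1-|\log(\tau/\lambda)|/\varepsilon$ and
$$
\tilde w_\tau=(1-\chi)w_\tau+\chi\bar w,\qquad
w^\pm_\tau=\tilde w_\tau\pm\tfrac12\chi\sigma\lambda(\nu-h).
$$
Otherwise put $\tilde w_\tau=w_\tau^\pm=w_\tau$. The factor $1-\chi$ vanishes at the discontinuities of $w_\tau$. Thus, uniformly in $\Lambda$,
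$$
|w^\pm_\tau|\le C\tau,\qquad
|w_\tau^\pm-w_r^\pm|\le C_\varepsilon\,r\,|\log(\tau/r)|\quad\text{if }|\log(\tau/r)|\le1 .
\tag{17}
$$

Let $\tilde B=\langle\tilde w_1,x_1\rangle-\psi_1$ and $\tilde\varphi(\tau)=\langle\tilde w_\tau,x_1\rangle-\tilde B\tau^{2-q}$. A slope changes only if $\log\Lambda$ is within $\varepsilon$ of $\log\tau$ or of an arithmetic progression with difference $\log(1/\rho)$. Among particles with $\Lambda>1$, this set has measure $O(\varepsilon)$, uniformly in $\tau$. Therefore
$$
\tilde B=B+O(\varepsilon),\qquad|\tilde\varphi(\tau)-\varphi(\tau)|\le C\varepsilon(1+\tau).
$$

Let $J=[\rho^{1/2},\rho^{-1/2}]$. Outside $J$, Step 2 gives $\psi_1-\varphi(\tau)\ge c_1(1+\tau)$ for some $c_1>0$. Fix $\varepsilon$ so small that $\tilde B>0$ and $\tilde\varphi$ satisfies the same bound with $c_1/2$.

By scaling, (16) also holds for $\tilde\varphi$ and $\tilde w$. Let $\tau\in J$ and consider a jump in (16). No other jump of that particle is within logarithmic distance $\varepsilon$ of $\tau$. The contribution at level $\lambda$ is therefore multiplied by $\min\{1,|\log(\tau/\lambda)|/\varepsilon\}$, and it stays positive for $\lambda\ne\tau$.

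We conclude that $\tilde\varphi$ is continuous, that $\tilde\varphi(1)=\psi_1$, and that for every $\delta\in(0,1)$ there is $\kappa_\delta\in(0,\psi_1)$ with
$$
\tilde\varphi(\tau)\le\psi_1-\kappa_\delta(1+\tau)\qquad\text{whenever }|\log\tau|\ge\delta .
\tag{18}
$$

#### Step 4: A finite path and a convex function

We fix a small $\delta$, then a small $\delta'$, and then a large integer $m$. None of them will depend on $k$.

Use the particles $\Lambda_i=(m/(qi))^{1/q}$, $i\ge1$, for which $N(\Lambda_i,\infty)=i/m$. Give each particle two coordinates $u_{i+}$ and $u_{i-}$, both starting at $x_1(\Lambda_i)$. Let $s$ be the number of non-zero starting coordinates.

List all jumps of level at most one in order of decreasing level, with equal levels in any order. Perform each jump first on $u_{i+}$ and then on $u_{i-}$. This defines a path $u^{[0]},u^{[1]},\dots$ whose $j$th move has level $\lambda_j$ and sign $\sigma_j$. Every non-zero entry of $u^{[j]}$ lies in $[\lambda_j,z\lambda_j]$. Keep the first $k$ moves and the particles with a non-zero coordinate in $u^{[k]}$. At most $s+k+1$ coordinates remain.

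Take a finite grid $t_n=e^{-n\delta'}$, $n\ge0$, that reaches below $\lambda_k$. Define
$$
A_n(u)=\sum_{i,\pm}w^\pm_{t_n}(\Lambda_i)\,u_{i\pm}-2m\tilde B\,t_n^{2-q}.
$$
For $r=\lambda_j$, we claim that
$$
A_n(u^{[j]})=2mr^{2-q}\big[\tilde\varphi(t_n/r)+o(1)\,t_n/r\big]
\tag{19}
$$
as $m\to\infty$, uniformly in $n$, $j$ and $k$.

Indeed, the points $\Lambda_i/r$ are the corresponding quantiles for $m_r=mr^{-q}\ge m$. The functions $\Lambda\mapsto\tilde w_\tau(\Lambda)x_1(\Lambda)/\tau$ vanish for $\Lambda\le1$. Uniformly in $\tau$, they are bounded and have bounded variation on each compact interval. Their Riemann sums therefore converge uniformly. Finally, $u^{[j]}$ differs from $x_r$ only at particles with a jump at exactly level $r$. There are $O(\log m_r)$ of these, so their contribution is negligible. This proves (19).

Following Nesterov (2005), smooth the maximum of zero and the $A_n$ by setting
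$$
F(u)=\max_{\pi\ge0,\ \sum_n\pi_n\le1}\ \sum_n\Big(\pi_nA_n(u)-\frac{\omega_n}2\pi_n^2\Big),
\qquad\omega_n=\sqrt m\;t_n^{2-q/2}.
$$
The function $F$ is convex, vanishes near zero, and has the Lipschitz gradient $\sum_n\pi_n\nabla A_n$. As a function of $(A_n)$, it is 1-smooth in the norm $(\sum_nA_n^2/\omega_n)^{1/2}$. By (17), its curvature along any coordinate is at most
$$
C\sum_nt_n^2/\omega_n=O(m^{-1/2}).
$$

The maximizer has the form $\pi_n=(A_n-\xi)_+/\omega_n$, where $\xi\ge0$, and $\sum_n\pi_n=1$ if $\xi>0$. Choose $\delta'$ so that $\tilde\varphi(\tau)\ge\psi_1-\kappa_\delta/4$ for $|\log\tau|\le\delta'$. At $u^{[j]}$, take a grid point with $|\log(t_n/r)|\le\delta'$. For large $m$, (19) gives
$$
\xi\ge A_n-\omega_n\ge2mr^{2-q}(\psi_1-\kappa_\delta/2)>0 .
$$
By (18) and (19), all pieces with $|\log(t_n/r)|\ge\delta$ lie below $\xi$ and have weight zero. Hence (17) implies
$$
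|\partial_{i\pm}F(u^{[j]})-w_r^\pm(\Lambda_i)|\le C_1\delta r,
\tag{20}
$$
where $C_1$ is independent of $\delta$, $m$ and $k$.

Convolve $F$ with a non-negative mollifier of sufficiently small support. This makes $F$ infinitely differentiable with bounded Hessian. It preserves convexity, the curvature bound, the vanishing near zero, and (20) with $C_1$ doubled.

#### Step 5: The gradients along the path

Let
$$
f_0(u)=\frac h2\|u\|^2+\frac{\nu-h}2\sum_i(u_{i+}-u_{i-})^2+F(u).
$$
This function is $h$-strongly convex and is minimized at zero. Its diagonal Hessian entries are at most $\nu+O(m^{-1/2})$.

Fix $j<k$ and put $r=\lambda_j$. Let $g$ be $\nabla f_0(u^{[j]})$ with $\partial_{i\pm}F$ replaced by $w_r^\pm(\Lambda_i)$. If particle $i$ has no jump within logarithmic distance $\varepsilon$ of $r$, then $|g_{i\pm}|=r$. Otherwise, using $\theta=1-(\nu-h)/2$, we get
$$
(g_{i+},g_{i-})=\pm(1-\chi)(r,r)+\chi\sigma\lambda\cdot
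\begin{cases}
(1,\ 1-\nu+h)&\text{before its two moves},\\
(1-\nu,\ 1)&\text{between them},\\
(1-h,\ 1-\nu)&\text{after them}.
\end{cases}
$$
In the first two cases $\lambda\le r$. In the third, $\lambda(1-h)\le e^\varepsilon(1-h)r\le r$. Thus all entries of $g$ have modulus at most $r$. At the coordinate about to move, $\chi=1$ and the entry equals $\sigma_jr$.

By (20), every entry of the gradient of $f_1=(1-2C_1\delta)f_0$ at $u^{[j]}$ has modulus strictly less than $\lambda_j$. The entry at the coordinate about to move differs from $\sigma_j\lambda_j$ by at most $3C_1\delta\lambda_j$.

#### Step 6: Making the run exact

The points of the path are well separated. Let $j<j'$. If move $j$ is a correction, then $\|u^{[j]}-u^{[j']}\|\ge\lambda_j$. If it is an entry, comparing the moved coordinate and the largest entries gives
$$
\|u^{[j]}-u^{[j']}\|\ge\max\{\lambda_{j'},\ \lambda_j-z\lambda_{j'}\}\ge\lambda_j/(z+1).
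$$
So the balls of radius $\lambda_j/(4z)$ around the $u^{[j]}$ are disjoint. They also avoid zero.

Let $\Theta$ be a smooth radial cutoff with a fixed profile, equal to one near zero and supported in the ball of radius $1/(4z)$. Let $b_j$ be the coordinate of move $j$, and put
$$
f(u)=f_1(u)+\sum_{j<k}\big(\sigma_j\lambda_j-\partial_{b_j}f_1(u^{[j]})\big)\,(u-u^{[j]})_{b_j}\;\Theta\Big(\frac{u-u^{[j]}}{\lambda_j}\Big).
$$
The summands have disjoint supports. Each has Hessian of operator norm at most $C\delta$, independently of the dimension.

We now return to the original parameters. For small $\delta$ and large $m$, the gaps $h<h'$ and $\nu'<\nu$ ensure that $\nabla^2f\succeq hI$ and that its diagonal entries are at most $\nu$. Moreover, $\nabla f(0)=0$. At $u^{[j]}$, the gradient entry at $b_j$ equals $\sigma_j\lambda_j$, and all other entries are strictly smaller in modulus.

Set $\ell(\beta)=f(\beta+u^{[0]})/\nu$, so that $\beta^*=-u^{[0]}$. This loss has the required curvature, and (1) produces $\beta^{[j]}-\beta^*=u^{[j]}$ without ties. To reach dimension $p$, add unused coordinates with loss $\beta_i^2/2$.

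Finally, put $r=\lambda_k$. Both coordinates of every particle with $\Lambda_i>r$ are non-zero in $u^{[k]}$. For $m\ge4$, this gives at least $mr^{-q}/q$ entries of size at least $r$. Hence $mr^{-q}/q\le s+k$, and
$$
\Delta_k\ge\frac\mu2\|u^{[k]}\|^2\ge\frac{\mu m}{2q}r^{2-q}\ge\frac{\mu m}{2q}\Big(\frac{m}{q(s+k)}\Big)^{2/q-1}.
$$
The quantities $m$, $s$ and $\|\beta^*\|_1$ do not depend on $k$, and $2/q-1\le\alpha'$. Together with (8), this proves the theorem. ∎

### B.4 Proof of Corollary 1

Use (12) with $\beta^\circ=0$, $R=\|\beta^*\|_1$ and $T=D_0/R$. Then $W_0(T)=RT^{q-1}$. Put $\bar q=\max\{q,1\}$ if $q\ne1$. If $q=1$, let $\bar q\in(1,2)$ be arbitrary. Evaluating the integral in (12) gives
$$
d_k\le C(\tau_k/T)^{2-\bar q}.
$$
This is (13) with $\bar q$ in place of $q$ and $D_0/T^2=R^2/D_0$ in place of $s$. With $\bar\alpha=2/\bar q-1\le1$, the same recursion and (8) yield
$$
\Delta_k\le C\Delta_0^{1-\bar\alpha}(R^2/k)^{\bar\alpha}\le CR^2k^{-\bar\alpha}.
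$$

For $\alpha<1$, optimality is Theorem 2. To exclude exponents above one, take $\ell(\beta)=\frac12\|\beta-\beta^*\|^2$, where $\beta^*$ has $2k$ equal entries. At least $k$ of them are untouched after $k$ iterations, so $\Delta_k\ge\|\beta^*\|_1^2/(8k)$. ∎

### B.5 Proof of Proposition 1

The function $G(1,\cdot)$ has derivative $\log(z/(z-1))-h$. It is therefore maximized at $z=1/(1-e^{-h})$, and
$$
\max_zG(1,z)=-\log(1-e^{-h})-2c .
$$
This has the same sign as $e^{-\mu\nu}+e^{\nu-2}-1$. If it is positive, continuity gives $q^*>1$, that is, $\alpha<1$.

Otherwise, decrease $\mu$ until the maximum equals zero. Every $\mu$-strongly convex loss satisfies (Q) with this smaller constant. Appendix B.2, applied with $q=1$, then gives $\Delta_k\le C(s/k)\Delta_0$ for all such losses that satisfy (S). If $\alpha(\mu,\nu)<1$, this would contradict Theorem 2. Hence $\alpha\ge1$.

If the original maximum is strictly negative, then $q^*\ne1$ by Appendix A.2, and so $\alpha>1$. ∎
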